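# The Limits of Alternation in Online Manipulation: Borda and Ranked Pairs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an election is open and sequential, a manipulating coalition must defend its goal against the voters still to come. Hemaspaandra, Hemaspaandra, and Rothe showed that each such voter can add a quantifier to the manipulation problem, making it PSPACE-complete for a specially constructed election system. We show that unweighted Borda elections behave very differently. However many voters remain and however they are ordered, online manipulation is in $\Sigma_2^p$, and it is NP-complete when the coalition insists on its favorite candidate.

More precisely, the problem is in P, by an explicit formula, for all voting orders outside two families. On the first family it is NP-complete. The second family reduces to elections with three remaining voters. It is in P for a coalition insisting on its favorite, and we leave its exact complexity open for general goals. We also show that $n$ unweighted voters supply at most $2\sqrt n$ quantifiers for any polynomial-time system based on pairwise margins. Ranked pairs, with lexicographic tie-breaking, meets this bound to within a constant factor, and its online manipulation problem is PSPACE-complete.

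## Keywords

Borda count, computational social choice, online manipulation, polynomial hierarchy, ranked pairs, sequential voting

## 1. INTRODUCTION

Since the work of Bartholdi, Tovey, and Trick [1], computational complexity has been studied as a shield against strategic voting. Sequential voting seems to offer a particularly strong shield. In the model of Hemaspaandra, Hemaspaandra, and Rothe [10], each manipulator sees the earlier votes, and the coalition must succeed whatever the later nonmanipulators do. The natural description of this problem has one quantifier per voter. For their artificial election system those quantifiers cannot be eliminated, unless complexity classes collapse.

For unweighted elections, the natural systems they classify are $k$-approval and $k$-veto, whose online problems are in P. These rules are also easy to manipulate in simultaneous elections. Borda's rule is the obvious test of whether sequential voting strengthens a shield that is already there, since its simultaneous problem is NP-complete with just two manipulators [2, 4].

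Our main result (Theorem 2) is that long alternations do nothing for Borda. Outside two explicit families of voting orders, the entire order can be replaced by three integers, and the problem can be solved by sorting scores. Within those families, it can be replaced by an order on two or three voters. For example, the problem is in P whenever each side at some point has cast three more of the remaining votes than the other. If the coalition insists on its favorite, it suffices that the coalition ever attains such a lead. For that goal we obtain a complete dichotomy over voting orders.

One might suspect that this happens merely because a Borda vote can be canceled by its reverse. Cancellation does limit alternation for every system based on pairwise margins, but only to about $\sqrt n$ quantifiers (Theorem 1), and ranked pairs attains that order of growth (Theorem 8). Borda's collapse needs a further property, which concerns sums of permutations.

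*Related Work.*

The online model has been extended to voter control [11] and bribery [12]. The first of those papers asks whether existing, natural systems can have PSPACE-complete online control problems. Other PSPACE-hardness results concern elections with an added preround [3], equilibria of plurality voting with restricted ballots [6], and winner determination for Stable Voting [5].

For simultaneous Borda elections, Zuckerman, Procaccia, and Rosenschein [19] give an algorithm that needs at most one extra manipulator. Our NP-hardness proof adapts those of [2, 4]. From Davies et al. [4] we also borrow the idea of handing out scores first and assembling them into votes afterward. Our exchange chains resemble those of Hall [9] for abelian groups. Our Lemma 4(2) is a discrete counterpart of a theorem of Mao, Wang, and Wang [13] on sums of three or more uniform random variables. Guo, Hu, and Zhang [7] use majorization and Minkowski sums to study simultaneous coalitions in multiwinner elections. We prove the facts we need about sums of permutations directly. For ranked pairs, simultaneous manipulation was shown NP-complete by Xia et al. [17].

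## 2. PRELIMINARIES

*Elections.*

Votes are linear orders over a set $C$ of $m$ candidates, and all voters have unit weight. The *margin* $w(a,b)$ is the number of votes ranking $a$ above $b$ minus the number ranking $b$ above $a$. An election system is *margin-based* if its winners depend only on $C$ and $w$. By McGarvey's construction [14], any antisymmetric matrix of even integers is the margin matrix of a list of votes, computable in time polynomial in $m$ and the largest entry.

Under *Borda*, a vote gives each candidate one point for each candidate ranked lower, and the candidates with the most points win. The score of $a$ equals $\frac12\sum_b w(a,b)$ plus a term independent of $a$.

*Ranked pairs* processes the ordered pairs of distinct candidates, called arcs, by decreasing margin. It *locks* each arc unless that would create a directed cycle of locked arcs. The winner is the candidate with no locked incoming arc. We break ties among arcs $(a,b)$ lexicographically, first by the name of $a$ and then by that of $b$.

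*Complexity-Theoretic Background.*

We use polynomial-time many-one reductions. Deciding the truth of $(\exists X_1)(\forall X_2)\cdots(\exists X_k)\,\phi$, with $\phi$ in conjunctive normal form, is $\Sigma_k^p$-complete for each fixed odd $k$. It is PSPACE-complete when $k$ is part of the input [15, 16].

The problem Permutation Sum is NP-complete [18]: Given $z\in\{0,\ldots,2q-2\}^q$ with entries summing to $q(q-1)$, is $z$ the sum of two permutations of $(0,\ldots,q-1)$?

## 3. THE MODEL OF ONLINE MANIPULATION

We follow [10]. An instance of online-$\mathcal E$-UCM specifies the candidates, the votes already cast, the current manipulator $u$, and the later voters in order, each marked as a manipulator or a nonmanipulator. It also specifies the coalition's preference order $\sigma$ and a candidate $d$. Let
$$G=\{c\mid c\ge_\sigma d\},\qquad B=C\setminus G.$$
The question is whether the manipulators, each seeing all earlier votes, can ensure that some member of $G$ is an $\mathcal E$ winner. This is a finite game of perfect information between two teams, so one team has a winning strategy.

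The *schedule* is the word over $\{M,N\}$ that lists the manipulators and nonmanipulators from $u$ onward. It begins with $M$. Let it contain $n_M$ letters $M$ and $n_N$ letters $N$, and let $n=n_M+n_N$. A *block* is a maximal run of equal letters.

A team's *lead* after a prefix of the schedule is its number of letters in that prefix minus the other team's number. Its *peak* is its largest lead. Its *dip* is the most it trails by before first reaching its peak. The empty prefix counts, so both are nonnegative. We write $\ell_M$ and $\ell_N$ for the two peaks.

Two disjoint families of schedules will be called *exceptional*.

* **Type I.** The manipulators have peak 2 and dip 0. That is, the schedule begins with $(MN)^iMM$ for some $i\ge0$, and the manipulators never lead by more than two.
* **Type II.** The nonmanipulators have peak 1 and dip 1. That is, the schedule begins with $(MN)^iN$ for some $i\ge1$, and the nonmanipulators never lead by more than one.

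## 4. GENERAL RESULTS

THEOREM 1. *Let $\mathcal E$ be margin-based with a polynomial-time winner problem, and fix $n\ge1$. Restricted to schedules of length at most $n$, online-$\mathcal E$-UCM is in $\Sigma^p_{\lfloor2\sqrt n\rfloor}$.*

PROOF. Let $X$ and $Y$ be the two teams, in either order. Replacing a subword $X^bY^bX^b$ by $X^b$ does not change which team wins. If $X$ wins the shorter game, it follows that strategy in the first group of $b$ votes, and uses the third group to reverse the votes of the second. If $Y$ wins the shorter game, it uses the second group to reverse the first, and treats the third as the only one.

So we can shorten the schedule whenever an interior block is no longer than either neighbor. This preserves the first letter. Suppose no such block remains, and let the block lengths be $b_1,\ldots,b_k$. For interior $i$, $b_i\le b_{i-1}$ implies $b_{i+1}<b_i$. The lengths therefore form a strictly increasing sequence followed by a strictly decreasing one. Hence
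$$n\ge\sum_{i=1}^k\min(i,k+1-i)\ge k^2/4.$$
A game with $k$ blocks, the first belonging to the manipulators, is in $\Sigma_k^p$. □

## 5. RESULTS FOR SPECIFIC NATURAL VOTING SYSTEMS

For Borda, the bound of Theorem 1 can be replaced by a constant.

THEOREM 2. *(1) On nonexceptional schedules, online-Borda-UCM is in P, and on yes-instances a winning strategy can be carried out in polynomial time.*

*(2) On type I schedules it is NP-complete. Hardness holds for each fixed type I schedule, even when $d$ is first in $\sigma$.*

*(3) On type II schedules it is in $\Sigma_2^p$, and it is in P if $|G|$ is bounded by a constant.*

*Thus online-Borda-UCM is in $\Sigma_2^p$, and its restriction to instances with $d$ first in $\sigma$ is NP-complete.*

We first study sums of permutations. We then solve a game played with permutations, and finally split a Borda election into two such games.

*Sums of Permutations.*

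Fix a set $Q$ of $q\ge1$ coordinates. A *permutation* is a bijection $Q\to\{0,\ldots,q-1\}$, regarded as a vector. Let $\chi_a$ be the unit vector at $a$. For $j\ge0$, define
$$S_j=\{y\in\mathbb Z^Q\mid y\ge\pi_1+\cdots+\pi_j\text{ for some permutations }\pi_1,\ldots,\pi_j\},$$
$$K_j=\Big\{y\in\mathbb Z^Q\ \Big|\ \sum_{c\in X}y(c)\ge j\binom{|X|}{2}\text{ for all }X\subseteq Q\Big\}.$$
Clearly $S_j\subseteq K_j$ and $S_0=K_0$. Membership in $K_j$, and in $S_1$, can be tested by sorting.

A sum of two permutations need not remain one when a unit is moved between two coordinates. However, one of the two directions is always available.

LEMMA 3. *Let $z$ be given as a sum of two permutations, and let $a\ne b$. At least one of $z+\chi_a-\chi_b$ and $z-\chi_a+\chi_b$ is a sum of two permutations. One of them can be so represented in polynomial time.*

PROOF. Suppose each coordinate holds two numbers. View the coordinates as the edges of a multigraph on the numbers, with loops allowed. We use two observations.

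(i) If each of $0,\ldots,q-1$ is held twice, the multigraph is a union of cycles. Orient each cycle. The heads form a permutation, and so do the tails. Thus the vector of totals is a sum of two permutations.

(ii) If $0$ and $q$ are held once and each of $1,\ldots,q-1$ twice, the multigraph consists of cycles and a path, which we orient from $0$ to $q$. The tails are $0,\ldots,q-1$ and the heads are $1,\ldots,q$. Thus the vector of totals is a sum of two permutations plus the all-ones vector.

Write $z=f+g$, and consider the bijection $t(c)=g^{-1}(f(c))$ of $Q$. Suppose first that $a$ and $b$ lie on one cycle of $t$, and let $a=c_0,\ldots,c_r=b$ be the path along it. Let each $c$ hold $f(c)$ and $g(c)+1$. For each $i<r$, exchange the number $f(c_i)$ held by $c_i$ with the number $g(c_{i+1})+1=f(c_i)+1$ held by $c_{i+1}$. The totals change by $\chi_a-\chi_b$, and (ii) finishes this case.

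Now suppose $a$ and $b$ lie on different cycles of $t$. On each cycle $f$ and $g$ use the same set of numbers, so we may interchange them there. We can thus assume
$$f(a)\ge g(a)\quad\text{and}\quad f(b)\ge g(b).$$
Let each $c$ hold $f(c)$ and $g(c)$. Define $t'(c)=g^{-1}(f(c)+1)$ whenever $f(c)<q-1$. This map is injective and is undefined at exactly one coordinate. So its digraph consists of cycles and a single path, possibly of length zero. An *exchange along* $c\to t'(c)$ swaps the number $f(c)$ with the number $g(t'(c))$.

If $a$ and $b$ lie in the same component of this digraph, there is a directed path from one to the other. Exchanging along it changes the totals by $\pm(\chi_a-\chi_b)$, and (i) finishes the proof.

Otherwise one of them, say $a$, lies on a cycle of $t'$ that avoids the other. Exchange along that entire cycle. All totals are unchanged, $b$ keeps its numbers, and $a$ now holds $f(a)+1$ and $g(a)-1$. By (i) we obtain a new representation of $z$ in which
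$$|f(a)-g(a)|+|f(b)-g(b)|$$
is larger by two. We start over with that representation. The displayed quantity is at most $2(q-1)$, so we start over fewer than $q$ times. □

LEMMA 4. *(1) If $j\ge2$ and $y\in K_j$, there is a permutation $\pi$ with $y-\pi\in K_{j-1}$. (2) If $j\ge3$, then $K_j=S_j$. In both parts the permutations can be found in polynomial time, with $j$ given in unary.*

PROOF. In a *$j$-fold tournament* on $Q$, each pair plays $j$ games. Its score vector counts wins and belongs to $K_j$. Conversely, each $y\in K_j$ is at least the score vector of some $j$-fold tournament [8]. Indeed, we must assign each game to one of its players, giving $c$ at most $y(c)$ games. The inequalities defining $K_j$ imply Hall's condition for this bipartite matching problem.

Consider a $j$-fold tournament with $j\ge2$. Draw an arc $a\to b$ if $a$ wins all $j$ games against $b$. If these arcs contain a cycle, reverse one game on each arc of that cycle. This preserves the scores and reduces the number of arcs. Eventually the arcs are acyclic and extend to a linear order. Every pair then has a game that agrees with this order. Deleting one such game per pair leaves a $(j-1)$-fold tournament and subtracts a permutation from the scores. This proves (1).

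For (2), repeat this step to obtain
$$y\ge\pi_1+\cdots+\pi_{j-1}+x,$$
where $x$ is the score vector of a 1-fold tournament. If the entries of $x$ are distinct, then $x$ is a permutation and we are done.

Otherwise let $x(a)=x(b)$ with $a\ne b$. Both $x+\chi_a-\chi_b$ and $x-\chi_a+\chi_b$ are score vectors of 1-fold tournaments. One results from reversing the game between $a$ and $b$, and the other from then interchanging their names. Apply Lemma 3 to $\pi_1+\pi_2$, and make the opposite change to $x$. The total is preserved and $\sum_c x(c)^2$ grows by two. That sum is at most $q^3$, so after polynomially many steps $x$ is a permutation. □

*The Packing Game.*

The *packing game* starts from $y\in\mathbb Z^Q$. Two players move in a prescribed order, and either may move first. The *packer* subtracts a permutation on each of her moves, and the *filler* adds a permutation on each of his. The packer wins if the final vector is nonnegative. Leads, peaks, and dips are defined as before.

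LEMMA 5. *Let the packer have peak $\ell$ and dip $h$. The set of vectors from which she wins is:*

1. *$K_\ell$, if $\ell=0$ or $\ell+h\ge3$;*
2. *$S_1$, if $(\ell,h)=(1,0)$;*
3. *$S_2$, if $(\ell,h)=(2,0)$;*
4. *$R=\{y\mid y+\pi\in S_2\text{ for every permutation }\pi\}$, if $(\ell,h)=(1,1)$.*

*In the first two cases, the winning player has a polynomial-time strategy.*

PROOF. If a coordinate is ever negative, the filler wins by adding zero to it from then on.

*The packer wins from $S_\ell$.* She keeps a stack of permutations whose sum is at most the current vector. It starts with $\ell$ permutations. She pushes each permutation the filler adds, and on her own moves she pops one and subtracts it. The stack's size is $\ell$ minus her lead, so she never runs out.

*The filler wins outside $K_\ell$.* Take a set $X$ violating its inequality. The filler always gives $X$ the numbers $0,\ldots,|X|-1$. Each of his moves adds $\binom{|X|}2$ to the total on $X$, and each of the packer's subtracts at least that much. When her lead is $\ell$, that total is negative.

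These two facts settle the case $\ell=0$. Suppose $\ell\ge1$, $\ell+h\ge3$, and $y\in K_\ell$. Choose a moment, before the packer first reaches her peak, at which her lead is $-h$. Up to that moment she keeps the vector in $K_j$, where $j$ is $\ell$ minus her current lead. The filler's moves preserve this automatically. Her own moves can preserve it by Lemma 4(1), since $j\ge1$ both before and after each of them. At the chosen moment the vector is in $K_{\ell+h}$, which equals $S_{\ell+h}$ by Lemma 4(2). Her peak in the rest of the game is $\ell+h$, so she wins with the stack strategy. This proves case 1.

In case 2 the packer moves first and must leave a nonnegative vector. So $y\in S_1$ is necessary as well as sufficient.

In case 3 the game begins with zero or more packer–filler pairs of moves, followed by two moves of the packer. The filler adds back whatever she subtracts in each pair. She must then subtract two permutations from $y$ itself. So $y\in S_2$ is necessary as well as sufficient.

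In case 4 the filler moves first, and the rest of the game falls under case 3.

The strategies described for cases 1 and 2 take polynomial time by Lemma 4. □

The last two cases cannot be absorbed into the first. The vector $z=(3,3,3,7,7,7)$ is in $K_2$. If it were in $S_2$, it would equal a sum $f+g$ of permutations, since its total is 30. Its entries are odd, so the three coordinates at which $f$ is even would have total $(0+2+4)+(1+3+5)=15$. No three entries of $z$ sum to 15. Thus $z\in K_2\setminus S_2$. It also follows that $z-(0,1,2,3,4,5)$ is in $K_1\setminus R$.

So the packer loses from $z$ if she simply moves twice. Yet she wins if she moves once, the filler twice, and she three more times, although her final lead is the same.

*From the Packing Game to Borda.*

If $B$ is empty the coalition succeeds, so assume it is nonempty. Let $s(c)$ be the score of $c$ from the votes already cast. For an integer $T$, define
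$$y^B_T(c)=T-s(c)-(m-1)n_N\quad(c\in B),$$
$$y^G_T(c)=T-s(c)-(m-1)n_M\quad(c\in G).$$
Let $T_B$ be the least $T$ for which the manipulators, as the packer on $B$, win from $y_T^B$. Let $T_G$ be the least $T$ for which the nonmanipulators, as the packer on $G$, win from $y_T^G$. Both games follow the given schedule.

LEMMA 6. *The coalition can ensure a Borda winner in $G$ if and only if $T_G\ge T_B$.*

PROOF. Call a manipulator's vote *normal* if it ranks all of $G$ above all of $B$. Call a nonmanipulator's vote normal if it does the opposite. Making a vote normal, while keeping the orders within $G$ and within $B$, weakly raises each score on that voter's side and weakly lowers each score on the other side. So a team that wins the game restricted to normal votes also wins the real game, by treating each opposing vote as if it had been made normal. We may therefore assume that all votes are normal.

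A manipulator now gives $B$ an arbitrary permutation $\pi$, and a nonmanipulator gives each $c\in B$ exactly $m-1-\pi(c)$ points for an arbitrary permutation $\pi$. Hence all final scores in $B$ are at most $T$ exactly when the packer wins the corresponding play from $y_T^B$. The same holds on $G$ with the teams interchanged. Each voter's choices on $G$ and on $B$ are independent.

Thus the manipulators can simultaneously ensure that the top score in $B$ is at most $T_B$ and, by winning as the filler from $y^G_{T_G-1}$, that the top score in $G$ is at least $T_G$. Likewise the nonmanipulators can ensure that the top score in $G$ is at most $T_G$ and that the top score in $B$ is at least $T_B$. The lemma follows. □

**Proof of Theorem 2.** The schedule begins with $M$. So the game on $B$ falls under case 1, 2, or 3 of Lemma 5, with case 3 occurring exactly for type I. The game on $G$ falls under case 1 or 4, with case 4 occurring exactly for type II.

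Let $g_1\ge g_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the current scores in $G$ and in $B$. Unless the schedule has type II, Lemma 5 gives
$$T_G=(m-1)n_M+\max_{1\le r\le|G|}\left\lceil\frac{g_1+\cdots+g_r}{r}+\frac{\ell_N(r-1)}2\right\rceil.$$
Unless it has type I, Lemma 5 gives
$$T_B=(m-1)n_N+\begin{cases}\displaystyle\max_{1\le r\le|B|}(b_r+r-1)&\text{if }\ell_M=1,\\[2ex]\displaystyle\max_{1\le r\le|B|}\left\lceil\frac{b_1+\cdots+b_r}{r}+\frac{\ell_M(r-1)}2\right\rceil&\text{if }\ell_M\ge2.\end{cases}$$
Together with Lemma 6 and the strategies of Lemma 5, this proves (1).

For type II, we compute $T_B$ and accept if and only if $y^G_{T_B-1}\notin R$. This asks whether there is a permutation $\pi$ such that no two permutations sum to at most $y^G_{T_B-1}+\pi$. It is a $\Sigma_2^p$ condition, and it can be checked by trying $(|G|!)^3$ triples. This proves (3).

For type I, we compute $T_G$ and accept if and only if $y^B_{T_G}\in S_2$, which is an NP condition.

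For hardness, fix a type I schedule and let $z$ be an instance of Permutation Sum of length $q$. Use candidates $d,c_0,c_1,\ldots,c_q$, with $G=\{d\}$. Put $D=(m-1)(n_M-n_N)$ and $H=2q+mn$. Let the votes already cast have margins
$$w(d,c_0)=2H,\qquad w(c_i,c_0)=2(H-z_i+D)\quad(1\le i\le q),$$
with all other pairs tied. Then $s(d)-s(c_i)=z_i-D$ for $i\ge1$, and $s(d)-s(c_0)\ge2H$.

Since $T_G=s(d)+(m-1)n_M$, the vector $y=y^B_{T_G}$ has $y(c_i)=z_i$ for $i\ge1$ and $y(c_0)\ge2q$. If $z$ is a sum of two permutations, giving $c_0$ the number $q$ twice shows that $y\in S_2$. Conversely, if $y\in S_2$, delete $c_0$ from both permutations and renumber. This gives two permutations whose sum is at most $z$, and the totals force equality. This proves (2). □

Since the proof determines the two thresholds, it covers other goals as well.

COROLLARY 7. *The upper bounds of Theorem 2 also hold for destructive online Borda manipulation, with $G=\{c\mid c>_\sigma d\}$. Deciding whether one specified candidate can be guaranteed to be a winner, or the unique winner, is in NP, and it is in P outside type I.*

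PROOF. The destructive goal is that every winner lie in $G$. It is impossible if $G$ is empty. Otherwise, the proof of Lemma 6 shows that it can be ensured exactly when $T_G>T_B$. For one specified candidate, take $G$ to be that singleton and use the weak or strict inequality, respectively. □

*Ranked Pairs.*

Votes cancel under ranked pairs just as they do under Borda, yet no further collapse occurs. The following theorem shows that Theorem 1 is tight to within a constant factor. Its proof is in the appendix.

THEOREM 8. *For ranked pairs with lexicographic tie-breaking, the following hold even when $d$ is first in $\sigma$. (1) For each odd $k$, online-ranked-pairs-UCM is $\Sigma_k^p$-complete on the schedule $M^1N^2M^3\cdots M^k$, which has $k(k+1)/2$ voters. (2) With unrestricted schedules it is PSPACE-complete.*

## 6. UNCERTAINTY ABOUT THE ORDER OF FUTURE VOTERS

In the schedule-robust problem of [10], the coalition must succeed for every order of the remaining voters.

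COROLLARY 9. *On instances with $n_M\ge1$, schedule-robust online Borda manipulation is in P unless $n_M=2$ or $(n_M,n_N)=(1,2)$. It is NP-complete for $n_M=2$.*

PROOF. The coalition must succeed on $M^{n_M}N^{n_N}$, and votes that succeed there succeed in every order. That schedule has type I exactly when $n_M=2$, and type II exactly when it is $MNN$. Apply Theorem 2. □

## 7. CONCLUSIONS AND OPEN QUESTIONS

Borda and ranked pairs both have NP-complete unweighted manipulation problems in simultaneous elections. Sequential voting separates them. For a coalition supporting one candidate, Borda remains NP-complete and is in P outside one family of schedules, while ranked pairs becomes PSPACE-complete.

Our classification leaves one question open. For unbounded $|G|$, we have not determined the exact complexity on type II schedules. By Lemma 5, all of these reduce to the packing game on $MNN$, that is, to membership in the complement of $R$. Online-Borda-UCM is NP-complete if that complement is in NP. It would also be interesting to know which other scoring rules have online manipulation problems within a fixed level of the polynomial hierarchy.

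## APPENDIX. DEFERRED PROOF

**Proof of Theorem 8.** Membership in $\Sigma_k^p$ follows by counting blocks, and membership in PSPACE follows from [10, Theorem 3]. We give one reduction, polynomial also in $k$, for both lower bounds.

Let $\Phi=(\exists X_1)(\forall X_2)\cdots(\exists X_k)\,\phi$, with $\phi$ in conjunctive normal form. Use the schedule $M^1N^2\cdots M^k$, and put $\delta=n_M-n_N=(k+1)/2$. The *owner* of $x\in X_j$ is the team of block $j$.

*Squares.* Each variable $x$ has four candidates $x_0,x_1,x_2,x_3$. Its *square* consists of the arcs $(x_i,x_{i+1})$, with indices modulo 4. Each literal has one or two *routes*:

| | Routes of $x$ | Routes of $\neg x$ |
|---|---|---|
| $x$ existential | $x_0\to x_1\to x_2$ | $x_2\to x_3\to x_0$ |
| $x$ universal | $x_0\to x_1$ and $x_2\to x_3$ | $x_1\to x_2$ and $x_3\to x_0$ |

A vote *supports* $(a,b)$ if it ranks $a$ above $b$. A manipulator *concedes* an arc by not supporting it, and a nonmanipulator concedes an arc by supporting it. The sets that a vote can concede on a square are exactly its nonempty proper subsets. These sets can be chosen independently on different squares.

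For $x\in X_j$, give $(x_0,x_1)$ initial credit $\lceil j/2\rceil-1$, and give the other three arcs initial credit 0. Write $\gamma_e$ for the initial credit of $e$. An arc's credit falls by one when the owner concedes it, and rises by one when the other team does.

An arc of an existential square is *live* if its final credit is nonnegative. An arc of a universal square is live if its final credit is negative.

The $n$ remaining votes change the margin of $e$ by
$$\Delta(e)=\delta+2\,(\text{concessions of }e\text{ by }N-\text{concessions of }e\text{ by }M).$$
So $e$ is live exactly when $\Delta(e)\ge\delta+\theta_e$, where $\theta_e=-2\gamma_e$ on existential squares and $\theta_e=2\gamma_e+2$ on universal squares. Each $\theta_e$ is even, and $|\theta_e|\le2n$.

CLAIM 10. *If $\Phi$ is true, the manipulators can ensure that no square is entirely live and that, for some assignment satisfying $\phi$, every true literal has an entirely live route. If $\Phi$ is false, the nonmanipulators can ensure that, for some assignment falsifying $\phi$, no false literal has an entirely live route.*

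**Proof of Claim 10.** Consider the square of $x\in X_j$. A team plays a block *routinely* by repeating the concessions of the preceding block, if any, vote by vote, and then conceding only $(x_0,x_1)$ with its one remaining vote.

The owner can play as follows. It plays its $\lceil j/2\rceil-1$ blocks before block $j$ routinely, and begins block $j$ by repeating the preceding concessions. All four credits are now 0. It then chooses any arc, and plays routinely from there on with that arc in place of $(x_0,x_1)$. The other three credits end nonnegative. If the owner has the last block, the chosen arc's credit ends negative.

The other team can play as follows. It plays routinely before block $j$. At the start of that block the credits are nonnegative and total
$$\lceil j/2\rceil-1+\lfloor j/2\rfloor=j-1.$$
The owner makes at least $j$ concessions in block $j$, so afterward some credit is negative. The team selects such an arc, and concedes exactly the other three in each later vote. The selected credit stays negative. Each block is longer than its predecessor, so if this team has the last block, the other three credits end nonnegative.

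Suppose $\Phi$ is true. For a universal variable, the manipulators regard as true the literal whose route is the arc they selected. They know this value when its block ends. So they can set the existential variables by a winning strategy for $\Phi$. For each existential variable, they choose an arc outside the route of the true literal. Since they have the last block, the first statement follows.

Suppose $\Phi$ is false. For an existential variable, the nonmanipulators regard as false the literal whose route contains the arc they selected. They set the universal variables by a strategy refuting $\Phi$. For each universal variable, they choose an arc that is a route of the true literal. The second statement follows. □ Claim 10

*The election.* Add the distinguished candidate $d$ and a candidate for each clause. Give the clause candidates the lexicographically last names. Call the endpoints of routes *ports*, and add two candidates $s_v$ and $o_v$ for each port $v$. Let $\Lambda=8n$. The votes already cast have the following margins, and all unmentioned pairs are tied.

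| Arcs | Margin |
|---|---|
| *Top arcs:* $(d,s_v)$ and $(o_v,s_v)$ for each port $v$; also $(o_v,\kappa)$ if a route of a literal in clause $\kappa$ ends at $v$ | $4\Lambda$ |
| *Switch arcs:* $(s_v,v)$ and $(v,o_v)$ | $3\Lambda$ |
| Each square arc $e$ | $2\Lambda-\theta_e$ |
| $(\kappa,d)$ for each clause $\kappa$ | $2\Lambda+2\delta$ |
| $(d,x_i)$ and $(d,o_v)$ | $\Lambda$ |

These margins are even and polynomially bounded, so the votes can be constructed in polynomial time. Each final margin is within $3n<\Lambda/2$ of the indicated multiple of $\Lambda$.

Put $\tau=2\Lambda+\delta$. Apart from the arcs $(\kappa,d)$, the arcs of final margin at least $\tau$ are exactly the top arcs, the switch arcs, and the live square arcs. Call these the *high* arcs. The top arcs are processed first and are acyclic, so all are locked.

*Suppose $\Phi$ is true.* The manipulators follow Claim 10 and always rank $d$ first. Then every $(\kappa,d)$ has final margin at most $\tau$. By the choice of names, it is processed after all high arcs.

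A vote can support or oppose each switch arc independently of its other choices, by placing $s_v$ and $o_v$ above or below $v$. On the switch arcs, the manipulators use each block to cancel the preceding block. The one remaining vote of each block, except the last block, supports all switch arcs. So just before the final vote, all switch arcs have equal margins.

For each variable, fix a route of its true literal that the manipulators' strategy makes entirely live, say from $a$ to $b$. The final vote supports $(s_a,a)$ and $(b,o_b)$, and opposes $(a,o_a)$ and $(s_b,b)$.

No square is entirely live, so the only cycles of high arcs are the triangles $s_v\to v\to o_v\to s_v$. Thus all high arcs are locked except the last-processed arc of each triangle. In particular, the path
$$d\to s_a\to a\to\cdots\to b\to o_b\to\kappa$$
is locked for every clause $\kappa$ containing that literal. Every clause contains a true literal, so every arc $(\kappa,d)$ is rejected. Against each other candidate $d$ has a positive margin, and the corresponding arc out of $d$ is locked. Hence $d$ wins.

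*Suppose $\Phi$ is false.* The nonmanipulators follow Claim 10 and always rank $d$ last. Let $\kappa$ be a clause falsified by the resulting assignment. The final margin of $(\kappa,d)$ is at least $\tau$. If this arc were rejected, there would be a simple locked path of high arcs from $d$ to $\kappa$.

Such a path ends with $v\to o_v\to\kappa$, where $v$ ends a route of a literal in $\kappa$. It cannot enter $v$ from $s_v$, since the whole triangle at $v$ would then be locked. So it enters $v$ along the square. If the route has two arcs, its middle candidate is not a port, and the path must enter that candidate along the square as well. Thus the entire route is live, contradicting Claim 10.

Therefore $(\kappa,d)$ is locked and $d$ loses. With $d$ first in $\sigma$, the coalition succeeds exactly when $\Phi$ is true. □ Theorem 8
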